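# Utility Boundary of Dataset Distillation across Optimizers: Capacity and Transfer Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled dataset should keep working when the training configuration changes. Luo and Xu proposed that, above a floor, the error of $k$ distilled samples on a configuration family of covering entropy $\mathcal H$ is $\Theta(\sqrt{\mathcal H/k})$. We determine the utility boundary, with its leading constant, for least squares in unrestricted dimension and every contractive family of linear time-invariant first-order optimizers. There are three main results. (i) A *capacity law*: reproducing training to accuracy $\epsilon$ takes $(\mathrm{cap}+o(1))\log(1/\epsilon)$ samples, where $\mathrm{cap}$ is the condenser capacity of the family's instability region. At condition number $\kappa$, it has order $\log\kappa$ for gradient descent, $\kappa^{1/4}$ for Nesterov's method and $\kappa^{1/2}$ for heavy ball. (ii) A *price of acceleration*: every accelerated optimizer in the class has capacity $\Omega(\log^2\kappa)$, and this is attained. (iii) A *transfer law*: accuracy $\epsilon$ under a source optimizer guarantees accuracy $\epsilon^{\gamma+o(1)}$ under a target, and no more, where $\gamma$ is a harmonic measure. The size lower bounds hold against arbitrary synthetic inputs, labels and nonnegative weights.

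## 1 Introduction

*Dataset distillation (DD)* replaces a training set by a few synthetic examples that lead to nearly the same model (Wang et al., 2018). Trajectory matching asks for nearly the same training path as well (Cazenavette et al., 2022). The examples are produced under a *source* configuration and later used under *target* configurations. Appendix A reviews related work.

Luo and Xu (2025) call the relation between the distilled size and the configurations it can serve the *utility boundary*. They measure a family by its covering entropy $\mathcal H$ and state matching bounds of order $\sqrt{\mathcal H/k}$. Two questions remain. First, their lower bound does not hold as stated (Remark 5.3), so the cost of a given family is unknown. Second, they pass between configurations by a Lipschitz estimate, which leaves an error floor even when the source is matched perfectly.

We answer both questions for the optimizer component of a configuration, on least squares. Each optimizer is unstable on a region of *complex* curvatures, which real data never visit. The electrostatic capacity between this region and the real spectrum determines the distilled size. The potential of the same condenser determines transfer. Our contributions are as follows.

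- *Capacity law.* We give matching upper and lower bounds for every contractive family, finite or infinite (Theorem 5.1). A family of $M$ optimizers can cost as little as one member, or nearly $M$ times its most expensive member.
- *Single-configuration separations.* Three standard optimizers, each of entropy zero, have costs of three different orders in $\kappa$ (Theorem 4.1). The two polynomial lower bounds already hold at constant accuracy.
- *Price of acceleration.* We find the asymptotically exact trade-off between training time and distilled size (Theorem 4.3).
- *Transfer law.* We find the optimal transfer exponent for every source and target (Theorem 6.1). There is no floor, and transfer is strongly asymmetric.

## 2 Preliminaries and Problem Setup

**Datasets.** The loss is $\frac12(\langle x,\theta\rangle-y)^2$, where $x\in\mathbb R^d$ may be the output of a fixed feature map. The real dataset $\mathcal D_\tau$ has gradient field $H\theta-b$, with $H=\mathbb E\,xx^\top$ and $b=\mathbb E\,yx$. Fix $\kappa>1$ and put
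$$m=1/\kappa,\qquad S=[m,1].$$
A dataset has *curvature in $S$* if all nonzero eigenvalues of its Hessian lie in $S$. Real datasets are finite, have curvature in $S$, and satisfy $\|H^+b\|\le1$. Their size and dimension are unrestricted.

A synthetic dataset $\mathcal D_s$ consists of $k$ arbitrary examples, with statistics $(\tilde H,\tilde b)$. Our lower bounds allow nonnegative weights of any total mass. Our constructions use equal weights.

**Training configurations.** A configuration $a$ is a nonzero real sequence $(c_j)_{j\ge1}$, used in the full-batch iteration
$$\theta_0=0,\qquad \theta_t=-\sum_{j=1}^t c_j\,g_{t-j},\qquad g_t=H\theta_t-b. \tag{1}$$
This includes constant learning rates, momentum, weight decay and any other fixed linear memory.

**Utility boundary.** Let $\theta^{(\tau,a)}_t$ and $\theta^{(s,a)}_t$ be the real and synthetic iterates. For a family $\mathcal A$, define
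$$\mathrm{err}_{\mathcal A}=\sup_{a\in\mathcal A}\sup_{t\ge0}\big\|\theta_t^{(\tau,a)}-\theta_t^{(s,a)}\big\|,\qquad 
\mathrm{err}^\star_k(\mathcal A)=\sup_{\mathcal D_\tau}\inf_{|\mathcal D_s|=k}\mathrm{err}_{\mathcal A}.$$
The utility boundary $K(\epsilon,\mathcal A)$ is the least $k\ge1$ with $\mathrm{err}^\star_k(\mathcal A)\le\epsilon$.

This error is equivalent to the risk gap of Luo and Xu, taken uniformly over stopping times and test distributions. Indeed, for the squared-loss risks $R_\nu$ of distributions on $\{\|x\|\le1,|y|\le1\}$,
$$\|\theta-\theta'\|\le\sup_\nu|R_\nu(\theta)-R_\nu(\theta')|\le\big(1+\tfrac12\|\theta+\theta'\|\big)\|\theta-\theta'\|.$$
Terms that are $o(1)$ as $k\to\infty$ or $\epsilon\to0$ may depend on $\kappa$ and the configurations, but not on the real data or the dimension.

## 3 A Configuration–Symbol–Capacity Framework

**Symbol.** The *symbol* of $a$ is $\psi_a(w)=-1/\sum_{j\ge1}c_jw^j$, where the series is assumed to converge near $0$. Gradient descent with step $\eta$ has symbol $(1-1/w)/\eta$. Adding weight decay $\lambda$ subtracts $\lambda$ from a symbol.

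**Assumption 3.1 (Contraction).** There is $\rho\in(0,1)$ such that every $\psi_a$, $a\in\mathcal A$, is meromorphic on $|w|<1/\rho$ and takes no value in $S$ there.

For a finite-memory method, this says that the characteristic roots have modulus at most $\rho$ at every curvature in $S$. All families below satisfy it. We call them *$\rho$-contractive* and call $T=1/(1-\rho)$ their *time constant*. A configuration is *consistent* if $\psi_a(1)=0$, which means that it converges to $H^+b$.

**Instability region.** With $\mathbb D$ the open unit disc, put
$$O_{\mathcal A}=\bigcup_{a\in\mathcal A}\psi_a(\mathbb D),\qquad U_{\mathcal A}=\overline{O_{\mathcal A}}\subset\hat{\mathbb C}.$$
The set $O_{\mathcal A}$ is open, connected and symmetric under conjugation, and it contains $\infty$. The coordinates
$$v(z)=\sqrt{\frac{m-z}{1-z}},\qquad \zeta=\frac{1-v}{1+v}$$
map $\hat{\mathbb C}\setminus S$ conformally onto the right half-plane and onto $\mathbb D$, respectively. We have $\zeta(\infty)=0$ and $\zeta(0)=\rho_*:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. The Schwarz lemma gives
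$$|\zeta(\psi_a(w))|\le\rho|w|\qquad(|w|<1/\rho). \tag{2}$$
In particular, $U_{\mathcal A}$ is disjoint from $S$.

**Capacity.** Let $U\ni\infty$ be a nondegenerate continuum disjoint from $S$. Let $\Omega$ be the component of $\hat{\mathbb C}\setminus U$ containing $S$; it is simply connected. The ring $\Omega\setminus S$ is conformally an annulus $1<|w|<R$, and its *modulus* is $\log R$. Define
$$\mathrm{cap}(U)=1/\log R.$$
The *potential* $\omega$ is the continuous function that is $0$ on $S$, is $1$ outside $\Omega$, and is harmonic on the ring. For $U=U_{\mathcal A}$ we write $\Omega_{\mathcal A}$, $\mathrm{cap}(\mathcal A)$ and $\omega_{\mathcal A}$.

## 4 Single-Configuration Bounds

Consider gradient descent, Nesterov's method and heavy ball, with their usual tunings and $\theta_{-1}=g_{-1}=0$:
$$\begin{aligned}
\text{GD:}\quad&\theta_{t+1}=\theta_t-g_t,\\
\text{NAG:}\quad&\theta_{t+1}=(1+\rho_*)(\theta_t-g_t)-\rho_*(\theta_{t-1}-g_{t-1}),\\
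\text{HB:}\quad&\theta_{t+1}=\theta_t-4(1+\sqrt m)^{-2}g_t+\rho_*^2(\theta_t-\theta_{t-1}).
\end{aligned}$$
Let $\mathsf M(r)$ be the modulus of $\mathbb D\setminus[0,r]$. Put $\rho_{\rm N}=1-\sqrt m$ and $\xi=\sqrt{1-\rho_{\rm N}^2}$.

**Theorem 4.1 (Scaling law).** Every contractive configuration satisfies $K(\epsilon,a)=(\mathrm{cap}(a)+o(1))\log(1/\epsilon)$. The three methods have the following capacities.

| Optimizer | Time constant | Capacity | As $\kappa\to\infty$ |
|---|---|---|---|
| GD | $\kappa$ | $1/\mathsf M(1-m)$ | $(2/\pi^2)\log\kappa$ |
| NAG | $\sqrt\kappa$ | $1/\operatorname{artanh}\xi$ | $\kappa^{1/4}/\sqrt2$ |
| HB | $(\sqrt\kappa+1)/2$ | $1/\log(1/\rho_*)$ | $\sqrt\kappa/2$ |

The cost of momentum is not confined to very small $\epsilon$.

**Proposition 4.2 (Constant accuracy).** There is an absolute constant $c>0$ such that, for all $\kappa>1$ and $\epsilon>0$,
$$K(\epsilon,\mathrm{GD})\le2\epsilon^{-2}+1,\qquad K(\tfrac1{40},\mathrm{NAG})\ge c\,\kappa^{1/4},\qquad K(\tfrac1{40},\mathrm{HB})\ge c\sqrt\kappa .$$

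Thus gradient descent obeys a $k^{-1/2}$ bound uniformly in $\kappa$, while the two momentum methods do not. The next theorem shows how much of this cost every fast optimizer must pay.

**Theorem 4.3 (Price of acceleration).** Let $\kappa>4$. Every consistent $\rho$-contractive configuration satisfies
$$\mathrm{cap}(a)\ \ge\ \frac{\log(\kappa/4)\,\log(8T)}{\pi^2\log(16T/\sqrt\kappa)}. \tag{3}$$
Conversely, let $T>\sqrt\kappa$, $\rho=1-1/T$ and $\alpha=\log\kappa/\log T$. The method
$$\theta_t=\sum_{j=1}^tq_j(\theta_{t-j}-g_{t-j}),\qquad \sum_{j\ge1}q_jw^j=\frac{1-(1-\rho w)^\alpha}{1-m}, \tag{4}$$
is consistent and $\rho$-contractive, and it has
$$\mathrm{cap}(a)\ \le\ \frac{(\log\kappa+3)\log T}{\pi^2\log(T/\sqrt\kappa)}+1. \tag{5}$$

**Remark 4.4.** (i) The ratio of the bounds (3) and (5) tends to $1$ when $\kappa\to\infty$ and $T/\sqrt\kappa\to\infty$. (ii) Acceleration, meaning $T=O(\sqrt\kappa)$, forces capacity $\Omega(\log^2\kappa)$. (iii) Method (4) is GD at $T=\kappa$ and NAG at $T=\sqrt\kappa$. Doubling the time constant of NAG in this way lowers the capacity from order $\kappa^{1/4}$ to the optimal order $\log^2\kappa$. Appendix D contains the proofs for this section.

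## 5 Coverage-Aware Bounds: The Capacity Law

**Theorem 5.1 (Capacity law).** For every contractive family,
$$\mathrm{err}^\star_k(\mathcal A)=\exp\Big(-\frac{(1+o(1))\,k}{\mathrm{cap}(\mathcal A)}\Big),\qquad\text{and hence}\qquad K(\epsilon,\mathcal A)=\big(\mathrm{cap}(\mathcal A)+o(1)\big)\log\frac1\epsilon .$$
The upper bound is achieved by synthetic datasets with curvature in $S$.

**Proposition 5.2 (Cost of many configurations).**

1. Every $\rho$-contractive family has capacity at most $1/\log(1/\rho)$. The single configuration $a^\star_\rho$ with symbol $\zeta^{-1}(\rho w)$ attains this value.
2. Capacity is subadditive over finite families. For every $M$ and $\delta>0$, some family of $M$ configurations satisfies
$$\mathrm{cap}(\mathcal A)\ge(1-\delta)\,M\max_{a\in\mathcal A}\mathrm{cap}(a).$$

Thus $\log M$, the practical proxy for entropy, neither upper bounds nor lower bounds the relative cost of $M$ configurations. Both results are proved in Appendix C.

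**Remark 5.3 (The entropy lower bound).** Luo and Xu's coverage lower bound asserts an error of order at least $\sqrt{\log M/k}$ for every identifiable packing of $M$ configurations. Here is a counterexample.

Take gradient descent with weight decay $1$ and $M\ge2$ distinct steps in $[\eta/2,\eta]$, where $\eta\le1/4$, run for at most $1/(4\eta)$ iterations. All update maps are contractions. The real iterates stay in the ball of radius $\|b\|/4$. So do those of our construction, which has $\|\tilde b\|\le\|b\|$. On this ball,
$$\tfrac12\|b\|\le\|(H+I)\theta-b\|\le\tfrac32\|b\|,$$
so their identifiability condition holds with constant $1/3$. For $\|H^+b\|=1$, the packing radius is bounded below independently of the data. Nevertheless, Theorem 5.1 gives error $e^{-\Omega(k)}$ uniformly in the real sample size and dimension.

The gap is in their Step D.4.4, which uses an upper tail estimate as a necessary condition. Our example does not rule out worst-case $k^{-1/2}$ bounds for other models.

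## 6 Transfer from Source to Target Configurations

Let $\mathcal B$ be a source family and $\mathcal A$ a target family. Let $\Xi(\epsilon)$ be the supremum of $\mathrm{err}_{\mathcal A}$ over all real datasets and all synthetic datasets, of any size, that have curvature in $S$ and satisfy $\mathrm{err}_{\mathcal B}\le\epsilon$. The curvature condition ensures that the target also converges on the synthetic data. Define
$$\gamma=\gamma(\mathcal B\to\mathcal A)=\min_{z\in U_{\mathcal A}}\omega_{\mathcal B}(z)\in(0,1].$$

**Theorem 6.1 (Transfer law).**

1. As $\epsilon\to0$, $\Xi(\epsilon)=\epsilon^{\gamma+o(1)}$.
2. If $\gamma<1$, there are real datasets $\mathcal D_\tau^{(k)}$ with the following property. Every sequence of $k$-point distillations of them with curvature in $S$ and $\mathrm{err}_{\mathcal B}\le e^{-(1-o(1))k/\mathrm{cap}(\mathcal B)}$ satisfies
$$\mathrm{err}_{\mathcal A}=e^{-(\gamma+o(1))k/\mathrm{cap}(\mathcal B)}.$$

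**Corollary 6.2 (One-way transfer).** Every pair of datasets satisfies
$$\mathrm{err}_{\rm GD}\le\mathrm{err}_{\rm NAG}\le\mathrm{err}_{\rm HB}.$$
In the opposite direction,
$$\gamma(\mathrm{GD}\to\mathrm{NAG})\le\sqrt8\,\kappa^{-1/4},\qquad \gamma(\mathrm{NAG}\to\mathrm{HB})\le2\kappa^{-1/2}.$$
Moreover, $\gamma(a^\star_\rho\to\mathcal A)=1$ for every $\rho$-contractive family $\mathcal A$.

**Remark 6.3 (Choosing the source).** Part 2 applies to every distiller that keeps the curvature in $S$ and is rate-optimal for its source. For example, such a distiller for NAG needs $\Omega(\kappa^{3/4})\log(1/\epsilon)$ samples to serve HB as $\epsilon\to0$. Distilling for HB directly needs only about $\frac12\sqrt\kappa\log(1/\epsilon)$. A source transfers with exponent $1$ whenever its instability region contains those of the targets. Proofs are in Appendix E.

## 7 Conclusion and Limitations

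On least squares, one condenser determines both the distilled size required by an optimizer family and the accuracy passed on to other optimizers. This gives a sharp boundary for every family in our class and shows that acceleration has an unavoidable cost in samples.

**Limitations.** We treat full-batch, time-invariant, linear methods from a fixed initialization, with control of all stopping times and test distributions. Adaptive optimizers, augmentation and changes of architecture are not covered. The sharp constants are asymptotic in $\epsilon$, and method (4) generally uses its whole history.

## Appendix A. Related Work

**Theory of distillation.** Izzo and Zou (2023) and Chen et al. (2024) study recovery of a converged linear or kernel model. Izzo and Zou also preserve the whole least-squares objective, at a size that grows with the dimension. Gupta et al. (2026) match losses over random regressors. Li et al. (2026) analyze step compression and unions of distilled sets on quadratics. Shang et al. (2024) study failures of transfer between optimizers. We know of no earlier sharp size bound for a prescribed optimizer family, and of no earlier transfer exponent.

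**Optimizers as analytic maps.** Yarotsky (2025) represents stationary optimizers by their symbols and introduces fractional-order "corner" algorithms. Method (4) is a strongly convex relative of these. The uniformization behind (2), and the extremal role of heavy ball for the convergence rate, appear in the gain-margin analysis of Wu et al. (2024). Neither paper concerns data compression.

**Approximation theory.** The analytic tools are classical. Lemma B.3 is the standard rational Krylov estimate (Beckermann and Reichel, 2009; Druskin et al., 2009). Lemma B.4 adapts the Blaschke-product method for widths of analytic classes (Widom, 1972; Fisher and Micchelli, 1980). Step E.1.2 follows Walsh's (1946) idea of exact harmonic majorants. Step E.2.1 is in the spirit of Carne's (1985) transmutation formula. Our contribution is to show that these quantities govern distillation, and to derive the resulting optimizer separations, trade-off and transfer law.

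## Appendix B. Technical Lemmas

### B.1 Classical facts

For a bounded simply connected domain $D\supset S$, let $g_D$ be its Green function and put $c_D=\mathrm{cap}(\hat{\mathbb C}\setminus D)$.

**(F1) Dirichlet principle.** The number $2\pi\,\mathrm{cap}(U)$ is the least energy $\int|\nabla f|^2$ of a continuous Sobolev function with $f=0$ on $S$ and $f=1$ on $U$. Energy is conformally invariant. Capacity is monotone, and taking maxima of test functions shows that it is subadditive.

**(F2) Green equilibrium measure** (Saff and Totik, 1997, §II.5). The minimum of $\iint g_D\,d\sigma\,d\sigma$ over probability measures on $S$ is $1/c_D$. The minimizer satisfies $\int g_D(h,z)\,d\sigma(h)\le1/c_D$ for all $z\in D$.

**(F3) Zolotarev asymptotics** (Gonchar, 1969). Over rational functions $r$ with numerator and denominator of degree at most $n$,
$$\inf_r\frac{\max_S|r|}{\min_{\hat{\mathbb C}\setminus D}|r|}=e^{-(1+o(1))n/c_D}.$$

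**(F4) Grötzsch's inequalities** (Lehto and Virtanen, 1973, Chapters I–II). If two disjoint subrings of a ring each separate its complementary components, their moduli sum to at most its modulus. If a continuum $L\subset\mathbb D$ contains $0$ and $z\ne0$, the ring between $L$ and $\partial\mathbb D$ has modulus at most $\mathsf M(|z|)$.

The function $\mathsf M$ is decreasing and satisfies $\log\frac1r<\mathsf M(r)<\log\frac4r$ and $\mathsf M(r)\,\mathsf M(\frac{1-r}{1+r})=\frac{\pi^2}2$. Hence, with $\ell(r)=\log\frac{1+r}{1-r}$ the hyperbolic distance from $0$ to $r$,
$$\frac{\pi^2}{2(\ell(r)+\log4)}<\mathsf M(r)<\frac{\pi^2}{2\ell(r)}. \tag{6}$$

### B.2 From trajectories to resolvents

Put
$$F(z)=(H-z)^{-1}b,\qquad \tilde F(z)=(\tilde H-z)^{-1}\tilde b,\qquad E=F-\tilde F,$$
with each inverse taken on the range of its Hessian. For curvature in $S$, we have $\|F(z)\|\le\|b\|/\mathrm{dist}(z,S)$. Real datasets have $\|b\|\le1$.

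**Lemma B.1 (Realization).** The statistics of $k$ examples are exactly the pairs with $\tilde H\succeq0$, $\operatorname{rank}\tilde H\le k$ and $\tilde b\in\operatorname{range}\tilde H$. In particular, $\tilde F$ has at most $k$ poles, all simple.

*Proof.* Necessity holds because $\operatorname{range}\tilde H$ is the span of the inputs of positive weight. Conversely, let $(\lambda_j,e_j)$ be the orthonormal eigenpairs with $\lambda_j>0$. Take $x_j=\sqrt{k\lambda_j}\,e_j$ and $y_j=\langle x_j,\tilde H^+\tilde b\rangle$, and pad with zero examples. ∎

Taking generating functions in (1) gives $(1-w)\sum_t\theta_tw^t=F(\psi_a(w))$ near $0$. So, with $\delta_t^a=\theta^{(\tau,a)}_t-\theta^{(s,a)}_t$,
$$E(\psi_a(w))=(1-w)\sum_{t\ge0}\delta_t^aw^t. \tag{7}$$

**Lemma B.2 (Comparison).** Let $x=\mathrm{err}_{\mathcal A}$.

1. For any synthetic dataset, $\|E(\psi_a(w))\|\le2x/(1-|w|)$ for all $a\in\mathcal A$ and $w\in\mathbb D$.
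2. Suppose the synthetic dataset has curvature in $S$ and $\|\tilde b\|\le R$. Put $y=\max_{U_{\mathcal A}}\|E\|$. Then, for some $C=C(\kappa,\rho,R)$,
$$x\le Cy\log(2+1/y),\qquad y\le Cx\log(2+1/x).$$

*Proof.* If $x<\infty$, identity (7) extends to $\mathbb D$ by analytic continuation. This proves part 1.

For part 2, the Taylor coefficients of $E\circ\psi_a$ are $e_t^a=\delta^a_t-\delta^a_{t-1}$. By (2), $|\zeta\circ\psi_a|\le\sqrt\rho$ on $|w|\le\rho^{-1/2}$. Therefore $\|E\circ\psi_a\|\le C_0(\kappa,\rho,R)$ there. Cauchy's estimate on this circle and on the unit circle, together with the definition of $x$, gives
$$\|e_t^a\|\le\min\{C_0\rho^{t/2},\ y,\ 2x\}.$$
Both $x$ and $y$ are at most $\sup_a\sum_t\|e^a_t\|$. Finally, $\sum_t\min\{C_0\rho^{t/2},s\}\le Cs\log(2+1/s)$. ∎

### B.3 A construction and a hard dataset

**Lemma B.3 (Construction).** Let $r=p/q$, where $p,q$ are real polynomials of degree at most $k$ and $q$ has no zero in $S$. Every real dataset has a $k$-point distillation with curvature in $S$ and $\|\tilde b\|\le\|b\|$ such that
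$$\|E(z)\|\le\frac{2\max_S|r|}{|r(z)|\,\mathrm{dist}(z,S)}\qquad(z\in\mathbb C\setminus S).$$

*Proof.* Work in $\operatorname{range}H$. Put $u=q(H)^{-1}b$, and let $P$ be the orthogonal projection onto $V=\operatorname{span}\{u,Hu,\dots,H^{k-1}u\}$. Set $\tilde H=PHP$ and $\tilde b=Pb$. The spectrum of $\tilde H|_V$ lies in $S$, so Lemma B.1 realizes this pair.

We have $\tilde H^ju=H^ju$ for $j<k$, and $\tilde H^ku=PH^ku$. Hence $q(\tilde H)u=\tilde b$. It follows that $f(H)b=f(\tilde H|_V)\tilde b$ whenever $qf$ is a polynomial of degree less than $k$.

If $p(z)q(z)\ne0$, this applies to $f(h)=(1-r(h)/r(z))/(h-z)$ and gives
$$E(z)=r(z)^{-1}\big(r(H)F(z)-r(\tilde H|_V)\tilde F(z)\big).$$
The bound follows, and it extends to the remaining $z$ by continuity. ∎

**Lemma B.4 (Hard dataset).** Let $D\supset S$ be a bounded domain whose boundary is an analytic Jordan curve of length $|\partial D|$. For each $k$, there is a real dataset such that every $k$-point synthetic dataset satisfies
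$$\sup_{\partial D}\|E\|\ge\frac{\pi m}{|\partial D|}\,e^{-k/c_D}.$$

*Proof.* Let $\phi:D\to\mathbb D$ be conformal; it extends analytically across $\partial D$. Consider all products of at most $k$ factors
$$B(z)=\prod_i\frac{\phi(z)-\phi(\lambda_i)}{1-\overline{\phi(\lambda_i)}\,\phi(z)},\qquad\lambda_i\in D.$$
They satisfy $|B|=1$ on $\partial D$ and $\log|B|=-\sum_ig_D(\cdot,\lambda_i)$. For the measure $\sigma$ of (F2), Jensen's inequality gives $\int|B|^2d\sigma\ge e^{-2k/c_D}$.

These products are bounded by $1$ in $D$, so they are uniformly Lipschitz on $S$. Rounding $\sigma$ to a sufficiently fine grid gives finitely many points $h_i\in S$ and probabilities $\sigma_i$ such that
$$\sum_i\sigma_i|B(h_i)|^2\ge\tfrac14e^{-2k/c_D}\quad\text{for every such }B.$$
Take $H=\operatorname{diag}(h_i)$ and $b=m(\sqrt{\sigma_i})_i$. Then $\|H^{-1}b\|\le1$.

Now fix a synthetic dataset. If $\tilde F$ has a pole on $\partial D$, there is nothing to prove. Otherwise, choose $B$ to vanish at the poles of $\tilde F$ in $D$. Then $B\tilde F$ is analytic in $\overline D$, so
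$$\frac1{2\pi i}\oint_{\partial D}B(z)E(z)\,dz=-B(H)b.$$
The right side has norm at least $\frac m2e^{-k/c_D}$. The left side has norm at most $\frac{|\partial D|}{2\pi}\sup_{\partial D}\|E\|$. ∎

## Appendix C. Proofs for the Coverage-Aware Bounds

### C.1 Proof of Theorem 5.1

We drop the subscript $\mathcal A$ from $O$, $U$ and $\Omega$.

**Step C.1.1: Upper bound.** Take a near-optimal $r_n$ in (F3), with $D=\Omega$ and $n=\lfloor k/2\rfloor$. The function $r(z)=r_n(z)\overline{r_n(\bar z)}$ is real and has degree at most $k$. Since $\Omega$ is symmetric,
$$\max_S|r|\big/\min_U|r|\le e^{-(1-o(1))k/\mathrm{cap}(\mathcal A)}.$$
Lemma B.3 gives a bound of the same form for $\max_U\|E\|$. Lemma B.2(2) transfers it to $\mathrm{err}_{\mathcal A}$.

**Step C.1.2: A contour inside $O$.** Exhaust $O$ by increasing compact connected sets $L_j$, each containing a neighbourhood of $\infty$. Let $\Omega_j$ be the component of $\hat{\mathbb C}\setminus L_j$ containing $S$. These domains are bounded, simply connected and decreasing, and they contain $\Omega$.

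Every point of $\partial\Omega$ lies in $\overline O$, so it is a limit of points of $\partial\Omega_j$. Thus $\Omega_j\to\Omega$ in the sense of kernel convergence. By Carathéodory's theorem (Pommerenke, 1992, Theorem 1.8), the normalized Riemann maps converge locally uniformly. Hence $g_{\Omega_j}\to g_\Omega$ on $S\times S$ off the diagonal.

Let $\sigma$ be the equilibrium measure for $\Omega$; it has no atoms. We have $g_{\Omega_j}\le g_{\Omega_1}$, and $g_{\Omega_1}-g_\Omega$ is bounded on $S\times S$. By (F2) and dominated convergence,
$$1/c_{\Omega_j}\le\iint g_{\Omega_j}\,d\sigma\,d\sigma\longrightarrow1/\mathrm{cap}(\mathcal A).$$

Given $\delta\in(0,1)$, fix $j$ with $c_{\Omega_j}\ge(1-\delta)\mathrm{cap}(\mathcal A)$, and let $\phi_j:\Omega_j\to\mathbb D$ be conformal. Since $\partial\Omega_j\subset O$, the set $\overline{\Omega_j}\setminus O$ is a compact subset of $\Omega_j$, and it contains $S$. It lies in $D=\{|\phi_j|<s\}$ for some $s<1$. Then $\partial D\subset O$ is an analytic Jordan curve, and $c_D\ge c_{\Omega_j}$.

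**Step C.1.3: Lower bound.** By compactness, $\partial D\subset\bigcup_a\psi_a(s'\mathbb D)$ for some $s'<1$, independent of $k$. Lemmas B.2(1) and B.4 give
$$\mathrm{err}^\star_k(\mathcal A)\ge\frac{(1-s')\pi m}{2|\partial D|}\exp\Big(-\frac{k}{(1-\delta)\mathrm{cap}(\mathcal A)}\Big).$$
Let $k\to\infty$ and then $\delta\to0$. ∎

### C.2 Proof of Proposition 5.2

By (2), $U_{\mathcal A}\subset\{|\zeta|\le\rho\}=U_{a^\star_\rho}$. The ring $\rho<|\zeta|<1$ has modulus $\log(1/\rho)$, which proves part 1. Subadditivity is (F1).

For the example, work in the $\zeta$-disc. For $1\le j\le M$, let $V_j$ consist of the two segments from $0$ to $re^{\pm i\pi(2j-1)/(2M)}$. Subadditivity gives $\mathrm{cap}(V_j)\le2/\mathsf M(r)$. The union of the $V_j$ is a regular star with $2M$ arms. The covering map $\zeta\mapsto\zeta^{2M}$ shows that its capacity is $2M/\mathsf M(r^{2M})$.

For $s\in(0,1)$, let $W_j\supset V_j$ be the set where the potential of $V_j$ exceeds $s$. This is a symmetric Jordan domain with analytic boundary, and $\mathrm{cap}(\overline{W_j})=\mathrm{cap}(V_j)/s$. Let $\varphi_j:\mathbb D\to W_j$ be conformal, with $\varphi_j(0)=0$ and $\varphi_j'(0)>0$. It has real coefficients and extends to a larger disc with values in $\mathbb D$.

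The functions $\zeta^{-1}\circ\varphi_j$ are therefore the symbols of a contractive family, and
$$\frac{\mathrm{cap}(\mathcal A)}{\max_a\mathrm{cap}(a)}\ge sM\,\frac{\mathsf M(r)}{\mathsf M(r^{2M})}.$$
By (6), the right side tends to $M$ as $r,s\to1$. ∎

## Appendix D. Proofs for the Single-Configuration Bounds

### D.1 Proof of Theorem 4.1

The first assertion is Theorem 5.1 for one configuration.

Write $q(w)=\sum q_jw^j$. Method (4) has symbol $\psi=1-1/q$, so $v(\psi)^2=1-(1-m)q$. That is,
$$v(\psi(w))=(1-\rho w)^{\alpha/2}. \tag{8}$$
GD is the case $(\alpha,\rho)=(1,1-m)$, and NAG is the case $(2,\rho_{\rm N})$.

*GD.* Here $\psi=1-1/w$ and $\Omega=\{|1-z|<1\}$. The modulus is $\mathsf M(1-m)$, and (6) gives its asymptotics.

*NAG.* By (8), $U$ is the disc $|v-1|\le\rho_{\rm N}$. The map $(v+\xi)/(v-\xi)$ sends the imaginary axis to the unit circle. It sends $\partial U$ to the circle about $0$ of radius $\sqrt{(1+\xi)/(1-\xi)}$. So the modulus is $\operatorname{artanh}\xi$, where $\xi^2=2\sqrt m-m$. On the ring,
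$$\omega_{\rm NAG}=\frac{\log|(v+\xi)/(v-\xi)|}{\operatorname{artanh}\xi}. \tag{9}$$

*HB.* Using $\zeta^{-1}(x)=\frac{1+m}2-\frac{1-m}4(x+1/x)$, the symbol is
$$\tfrac14(1+\sqrt m)^2\big(1+\rho_*^2-1/w-\rho_*^2w\big)=\zeta^{-1}(\rho_*w).$$
Hence $U=\{|\zeta|\le\rho_*\}$, and the modulus is $\log(1/\rho_*)$. ∎

### D.2 Proof of Proposition 4.2

Write $u=H^+b$ and $u-\theta_t=p_t(H)u$, where $p_t$ is a polynomial and $p_0=1$.

**Step D.2.1: GD.** Here $p_t(h)=(1-h)^t$. Give each distinct eigenvalue a mass equal to the squared norm of the corresponding component of $u$. Scan the eigenvalues in order, starting a new group whenever the current group's mass would exceed $\epsilon^2$. Each group is a single eigenvalue or has mass at most $\epsilon^2$. Two consecutive groups have total mass above $\epsilon^2$, so there are at most $2\epsilon^{-2}+1$ groups.

Let $u_j$ be the component of $u$ in group $j$, and let $h_j$ be one of that group's eigenvalues. Take
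$$\tilde H=\sum_{u_j\neq0}h_j\,u_ju_j^\top/\|u_j\|^2,\qquad\tilde b=\tilde Hu.$$
If $o_j$ is the oscillation of $p_t$ on group $j$, then $\sum_jo_j\le1$ by monotonicity. The squared error at time $t$ is at most $\sum_j\|u_j\|^2o_j^2\le\epsilon^2$.

**Step D.2.2: Oscillating modes.** Since $K\ge1$, we may assume that $\kappa$ is large. The series $\sum_tp_t(h)w^t=-\psi/((1-w)(h-\psi))$ has a linear numerator and the denominator
$$\begin{aligned}
\text{HB:}\quad&1-\big(1+\rho_*^2-4(1+\sqrt m)^{-2}h\big)w+\rho_*^2w^2,\\
\text{NAG:}\quad&1-(1+\rho_*)(1-h)w+\rho_*(1-h)w^2.
\end{aligned}$$
For every $\phi\in(0,1]$, some $h\in S$ makes the reciprocal roots $re^{\pm i\phi}$. For HB, $r=\rho_*$. For NAG, $1-h=(1-m)\cos^2\phi$ and $r=\rho_{\rm N}\cos\phi$. Then $p_t(h)=Ar^t\cos(t\phi+\chi)$, with $A\ge1$ because $p_0=1$.

Put $n=\lceil\sqrt\kappa\rceil$ and $L=4e^5$. Choose $\phi_i=Li/n$ for $1\le i\le N$, where
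$$N=\lfloor n/L\rfloor\ \text{ for HB},\qquad N=\lfloor n\kappa^{-1/4}/L\rfloor\ \text{ for NAG}.$$
In both cases $r_i\ge1-2\kappa^{-1/2}$, so $r_i^{2n}\ge e^{-5}$. Take $H=\operatorname{diag}(h_i)$ and $u=(A_i^{-1}N^{-1/2})_i$. Then $\|u\|\le1$.

**Step D.2.3: Rank.** The matrix $\Gamma=\frac Nn\sum_{t<n}(\theta_t-u)(\theta_t-u)^\top$ has entries
$$\Gamma_{ij}=\frac1n\sum_{t<n}(r_ir_j)^t\cos(t\phi_i+\chi_i)\cos(t\phi_j+\chi_j).$$
For $s\in[0,1]$ and $\phi\in(0,2]$, we have $|1-se^{i\phi}|\ge\phi/2$, so $|\sum_{t<n}(se^{i\phi})^t|\le4/\phi$. The product-to-sum formula gives
$$|\Gamma_{ij}|\le\frac4{L|i-j|}\quad(i\ne j),\qquad \frac1L=\frac{e^{-5}}2-\frac1L\le\Gamma_{ii}\le1.$$
Thus $\operatorname{tr}\Gamma\ge N/L$ and $\|\Gamma\|_F^2\le2N$.

The synthetic iterates lie in the span of the $k$ synthetic inputs. Let $P$ project onto the span of these inputs and $u$. Then
$$\mathrm{err}_a^2\ge\frac1N\operatorname{tr}\big((I-P)\Gamma\big)\ge\frac1L-\sqrt{\frac{2(k+1)}N}.$$
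Since $40^{-2}<1/(2L)$, accuracy $1/40$ forces $k+1\ge N/(8L^2)$. ∎

### D.3 Proof of Theorem 4.3

**Step D.3.1: The region must reach far.** The function $\varphi=\zeta\circ\psi_a$ maps $\{|w|<1/\rho\}$ into $\mathbb D$, with $\varphi(0)=0$ and $\varphi(1)=\rho_*$. By the Schwarz–Pick lemma, the hyperbolic distance between $\varphi(\rho)$ and $\varphi(1)$ is at most
$$\ell(\rho)-\ell(\rho^2)=\log\frac{(1+\rho)^2}{1+\rho^2}\le\log2.$$
Since $\ell(\rho_*)=\log\sqrt\kappa$, we obtain $\ell(|\varphi(\rho)|)\ge\log(\sqrt\kappa/2)>0$.

**Step D.3.2: Two disjoint rings.** Let $W$ be the component of $\hat{\mathbb C}\setminus\overline{\Omega_a}$ containing $\psi_a(\mathbb D)$. It is simply connected because $\overline{\Omega_a}$ is connected. Choose a conformal map $\chi:W\to\mathbb D$ with $\chi(\infty)=0$ and $\chi(\psi_a(\rho))=s>0$. The Schwarz lemma for $\chi\circ\psi_a$ gives $s\le\rho$.

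Put $L=\chi^{-1}([0,s])$. The ring $W\setminus L$ has modulus $\mathsf M(s)\ge\mathsf M(\rho)$. It is disjoint from the ring $\Omega_a\setminus S$, and both rings separate $L$ from $S$. The continuum $\zeta(L)$ contains $0$ and $\varphi(\rho)$. So (F4) gives
$$\frac1{\mathrm{cap}(a)}+\mathsf M(\rho)\le\mathsf M(|\varphi(\rho)|).$$
Now use (6), Step D.3.1 and $\ell(\rho)\le\log(2T)$:
$$\frac1{\mathrm{cap}(a)}\le\frac{\pi^2}{\log(\kappa/4)}-\frac{\pi^2}{2\log(8T)}.$$
This rearranges to (3).

**Step D.3.3: The matching method.** For $0<\alpha<2$, the right side of (8) is analytic with positive real part on $|w|<1/\rho$. Hence (4) is $\rho$-contractive. At $w=1$ that side equals $T^{-\alpha/2}=\sqrt m=v(0)$, so the method is consistent.

Use the coordinate $x+iy=\log v$, which maps $\hat{\mathbb C}\setminus S$ onto the strip $|y|<\pi/2$. By (8), $U_a$ lies in the rectangle
$$I\times J=[-\tfrac12\log\kappa,\ \log2]\times[-\alpha\pi/4,\ \alpha\pi/4].$$
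Put $\delta=\frac\pi2(1-\frac\alpha2)$. Let $f_1(x)$ equal $1$ on $I$ and fall linearly to $0$ over distance $1$ on each side. Let $f_2(y)$ equal $1$ on $J$ and fall linearly to $0$ over distance $\delta$ on each side. The product $f_1(x)f_2(y)$ is admissible in (F1), so
$$2\pi\,\mathrm{cap}(a)\le\Big(\tfrac12\log(4\kappa)+\tfrac23\Big)\frac2\delta+2\pi.$$
Since $1-\alpha/2=\log(T/\sqrt\kappa)/\log T$, this gives (5). ∎

## Appendix E. Proofs for the Transfer Law

### E.1 Proof of Theorem 6.1

Write $\omega=\omega_{\mathcal B}$, $\Omega=\Omega_{\mathcal B}$ and $C_{\mathcal B}=\mathrm{cap}(\mathcal B)$. Let $c_j$ be the first nonzero coefficient of one fixed source configuration. Its error at time $j$ is $c_j(b-\tilde b)$. So $\mathrm{err}_{\mathcal B}\le1$ implies $\|\tilde b\|\le1+1/|c_j|$, and Lemma B.2(2) applies to both families with uniform constants.

**Step E.1.1: Upper bound.** If $\mathrm{err}_{\mathcal B}\le\epsilon$, then $y=\max_{U_{\mathcal B}}\|E\|\le\epsilon^{1-o(1)}$. We may assume $y\le1$. The function $\log\|E\|$ is subharmonic on $\hat{\mathbb C}\setminus S$. Since $\partial\Omega\subset U_{\mathcal B}$, the maximum principle gives $\|E\|\le y$ outside $\Omega$.

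For $0<s<1$, there is a constant $C_s\ge1$, independent of the datasets, with $\|E\|\le C_s$ on $\{\omega=s\}$. Comparing $\log\|E\|$ with the harmonic function $\log C_s+\frac{\omega-s}{1-s}\log y$ on $\{s<\omega<1\}$ yields
$$\|E(z)\|\le C_s\,y^{\omega(z)-s}\qquad\text{whenever }\omega(z)\ge s. \tag{10}$$
Since $s$ can be arbitrarily small, $\max_{U_{\mathcal A}}\|E\|\le\epsilon^{\gamma-o(1)}$. Lemma B.2(2) now gives the upper bounds in both parts.

**Step E.1.2: Lower bound in part 2.** The domain $D=\{\omega<1/2\}$ has an analytic Jordan boundary and $c_D=2C_{\mathcal B}$. Let $\mathcal D^{(k)}_\tau$ be given by Lemma B.4 for $D$. Take distillations as in the statement, with resolvent errors $E_k$. Define
$$u_k=\frac{C_{\mathcal B}}k\log\|E_k\|+\omega,$$
which is subharmonic on $\Omega\setminus S$. By (10), $u_k\le o(1)$ uniformly on compact subsets. By Lemma B.4,
$$\max_{\partial D}u_k\ge-o(1). \tag{11}$$

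Fix $\delta>0$ with $\gamma+\delta<1$. The set $O_{\mathcal A}\cap\{\omega<\gamma+\delta\}$ is open, nonempty and contained in $\Omega\setminus S$. Choose a closed disc $Q$ in it that misses $\partial D$. Then choose $s>0$ so that the ring $\mathcal R=\{s<\omega<1-s\}$ contains $Q$ and $\partial D$.

The domain $\mathcal R\setminus Q$ is connected. So the harmonic measure of $\partial Q$ in this domain is at least some $p>0$ at every point of $\partial D$. Suppose $\max_Qu_k\le-\delta$ for infinitely many $k$. Along these $k$, the maximum principle would give $\max_{\partial D}u_k\le o(1)-p\delta$, contradicting (11). Hence, for all large $k$,
$$\max_{U_{\mathcal A}}\|E_k\|\ge\max_Q\|E_k\|\ge e^{-(\gamma+2\delta)k/C_{\mathcal B}}.$$
Apply Lemma B.2(2) and let $\delta\to0$. This proves part 2.

**Step E.1.3: Lower bound in part 1.** Suppose $\gamma<1$. Fix $\delta>0$ and take $k=\lceil(1+\delta)C_{\mathcal B}\log(1/\epsilon)\rceil$. Distill $\mathcal D^{(k)}_\tau$ for $\mathcal B$ as in Step C.1.1. For small $\epsilon$, the source error is at most $\epsilon$. By part 2, the target error is $\epsilon^{(1+\delta)\gamma+o(1)}$. Now let $\delta\to0$.

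If $\gamma=1$, fix a real dataset with $b\ne0$ and multiply its labels by $1-c\epsilon$, for a small constant $c>0$. Both errors are then positive constant multiples of $\epsilon$. ∎

### E.2 Proof of Corollary 6.2

**Step E.2.1: The lossless direction.** Suppose $\psi_a=\psi_{a'}\circ f$, where $f$ is a probability generating function with $f(0)=0$. By (7),
$$\sum_t\delta^a_tw^t=\sum_j\delta^{a'}_j\,f(w)^j\,\frac{1-f(w)}{1-w}.$$
The series multiplying the $\delta_j^{a'}$ have nonnegative coefficients, and they sum over $j$ to $1/(1-w)$. Thus every $\delta^a_t$ is a convex combination of the $\delta^{a'}_j$, and $\mathrm{err}_a\le\mathrm{err}_{a'}$.

By the formulas in Appendix D.1, this applies to the pairs $(a,a')=(\mathrm{GD},\mathrm{NAG})$ and $(\mathrm{NAG},\mathrm{HB})$ with, respectively,
$$f(w)=\frac{1-\sqrt{1-(1-m)w}}{\rho_{\rm N}},\qquad f(w)=\frac{\rho_{\rm N}w}{\rho_*(2-\rho_{\rm N}w)}.$$
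Both functions have nonnegative coefficients and equal $1$ at $w=1$.

**Step E.2.2: The opposite direction.** By (8), $U_{\rm GD}\subset\{|\arg v|\le\pi/4\}$. The maximum principle for bounded harmonic functions on the sector $\pi/4<\arg v<\pi/2$ gives
$$\omega_{\rm GD}\le\frac4\pi\Big(\frac\pi2-\arg v\Big),$$
and this bound is trivial for $\arg v\le\pi/4$. The disc $U_{\rm NAG}$ contains a point with $\pi/2-\arg v=\arcsin\xi$. Therefore
$$\gamma(\mathrm{GD}\to\mathrm{NAG})\le\tfrac4\pi\arcsin\xi\le2\xi\le\sqrt8\,\kappa^{-1/4}.$$

Next, $U_{\rm HB}$ contains the point $\zeta=-\rho_*$, at which $v=\sqrt\kappa$. By (9) and convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\gamma(\mathrm{NAG}\to\mathrm{HB})\le\frac{2\operatorname{artanh}(\xi/\sqrt\kappa)}{\operatorname{artanh}\xi}\le2\kappa^{-1/2}.$$

Finally, (2) gives $U_{\mathcal A}\subset U_{a^\star_\rho}$ for every $\rho$-contractive family, so $\gamma(a^\star_\rho\to\mathcal A)=1$. ∎
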